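# Optimal Covariance Steering with Impacts Can Require Order $1/\epsilon$ Jump Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid covariance steering regulates a noisy system around a deterministic trajectory with finitely many jumps. This work determines how much control energy that structure can lose. We treat controllable linear time-invariant systems with noise of intensity $\epsilon$ in the control channel and one impact surface. The normal velocity is directly actuated, the restitution coefficient is $e\in(0,1)$, and the boundary covariances are of order $\epsilon$, about means off the surface. As $\epsilon\to0$, the least energy under a growing budget of $o(1/\epsilon)$ expected impacts converges to the best energy of a finite-impact trajectory. We identify this value as that of a problem with sustained contact, in which the squared contact force is charged with the factor $3(1-e)^2/(1+e)^2$. To save an energy $\Delta$ below it, a controller needs asymptotically at least $\Delta/(2\epsilon\log(1/e))$ expected impacts, and the constant cannot be improved. For $e>\exp(-\pi/\sqrt3)$, a budget of $O(1/\epsilon)$ impacts removes the charge entirely. For the bouncing ball, the ratio of the two limiting costs grows at least linearly with the horizon.

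**Keywords:** Covariance control, stochastic hybrid systems, impacts, lower bounds

## 1 Introduction

Covariance steering asks for the least control energy that moves a noisy system between prescribed means and covariances. For linear systems whose noise enters through the control channel, the answer is explicit [1].

Mechanical systems with contact also jump, at times that depend on the noise. The saltation matrix describes a jump to first order [2]. Yu, Frias Franco, Johnson and Chen [3] used it to formulate Hybrid Covariance Steering (H-CS). They fix a deterministic nominal trajectory, linearize its jumps, and solve the resulting problem in closed form or by a convex program whose size is linear in the number of jumps.

Their theorems concern the linearized model. For the event-triggered system, they leave open whether a finite list of nominal jumps is a harmless restriction when the noise is small. We show that it is not, already for the bouncing ball of [3]. Noise of any positive intensity lets that ball support its own weight through tiny bounces, at no control cost. A deterministic trajectory with finitely many bounces must pay for this support at a fixed rate, however small its bounces are.

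Our contribution is a quantitative account of this effect for linear flows with matched noise, one directly actuated impact surface, and a pure energy cost. Let $\mathcal J_{\rm fin}$ be the least energy of a deterministic trajectory with finitely many transversal impacts. Every family of controllers that reaches the target as $\epsilon\to0$ satisfies

$$
\liminf_{\epsilon\to0}\ \mathbb E\Big[\int_0^T|u|^2dt+2\epsilon\log(1/e)\,N_T\Big]\ \ge\ \mathcal J_{\rm fin},
$$

where $N_T$ counts the impacts. The coefficient of $N_T$ is sharp. We also give a variational formula for $\mathcal J_{\rm fin}$. For $e>\exp(-\pi/\sqrt3)$ we identify the true optimal cost in the limit, and show that order $1/\epsilon$ impacts are necessary and sufficient to reach it whenever it is below $\mathcal J_{\rm fin}$.

The closest deterministic work is that of Clark and Oprea [4], who showed with the controlled bouncing ball that optimal solutions may require Zeno executions. The qualitative advantage of such executions is their observation. Caponigro, Ghezzi, Piccoli and Trélat [5] proved that a vanishing penalty on switches recovers the optimal cost of a hybrid problem whose trajectory ends at its Zeno time and has no terminal constraint. Our trajectories continue through contact, as in [6], and a gap appears. On the stochastic side, we use McKean's formula for one flight [7]. The threshold $\exp(-\pi/\sqrt3)$ is due to Cornell, Swift and Bray [8] and was treated rigorously by Jacob [9]. The steady state of the uncontrolled noisy ball was studied in [10], and the entropy formulation of hybrid control in [11]. Our supermartingale is an instance of Fleming's logarithmic transformation [12]. To our knowledge, the contact charge and the trade-off between energy and impacts are new.

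Section 2 collects the known tools, and Section 3 states the problem. Section 4 proves an inequality valid at every noise level. Section 5 derives the small-noise limits, Section 6 treats the bouncing ball, and Section 7 concludes. The lemmas are proved in the appendices.

## 2 Preliminaries

The letter $e$ always denotes the restitution coefficient. We put

$$
\ell=\log\frac1e,\qquad D=\sqrt{1-e+e^2},\qquad \theta=\frac{3(1-e)^2}{(1+e)^2},\qquad \kappa=1+\theta=\frac{4D^2}{(1+e)^2}.
$$

Constants $C$ may change from line to line.

### 2.1 Control Energy and Relative Entropy

Let $W$ be a standard Wiener process and $\mathbb Q$ the law of $\sqrt\epsilon W$. If $u$ is progressively measurable, the law $\mathbb P$ of the input path $\int_0^tu\,ds+\sqrt\epsilon W_t$ satisfies

$$
2\epsilon\,{\rm KL}(\mathbb P\,\|\,\mathbb Q)\le \mathbb E\int_0^T|u|^2dt. \tag{1}
$$

Conversely, every $\mathbb P$ of finite relative entropy is the law of such an input path, with equality in (1). Both statements also hold conditionally on an initial state [13, 14].

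### 2.2 Flights of a Randomly Accelerated Particle

Let $dz=v\,dt$ and $dv=-g\,dt+\sqrt\eta\,dw$, where $w$ is a scalar Wiener process and $g\ge0$. Started away from $(0,0)$, this process almost surely never reaches that point. Started at $(0,eV)$ with $V>0$, it first returns to $z=0$ after a time $\tau$ with speed $V_+$. The pair has density

$$
F_\eta(\tau,V_+\mid V)=\frac{\sqrt3\,V_+}{\pi\eta\tau^2}\,
\operatorname{erf}\Big(\sqrt{\tfrac{6eVV_+}{\eta\tau}}\Big)\exp\Big(-\frac{S}{2\eta}\Big), \tag{2}
$$

$$
S=\frac{4q(eV,V_+)}{\tau}-2g(eV+V_+)+g^2\tau,\qquad q(x,y)=x^2-xy+y^2 .
$$

For $g=0$ this is McKean's formula [7], [9, Eq. (2.1)], rescaled. Girsanov's theorem supplies the terms in $g$. For $g=0$ the law of $(V_+/V,\eta\tau/V^2)$ depends on neither $V$ nor $\eta$, and [9, Lemma 1] gives

$$
\mathbb E(V_+/V)^{-s}=\frac{e^{-s}}{2\cos(\pi(1-s)/3)},\qquad 0\le s\le1. \tag{3}
$$

## 3 Problem Formulation

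### 3.1 Linear Stochastic Systems with Impacts

The first two coordinates of the state $X\in\mathbb R^n$ are a gap $z\ge0$ and its velocity $v$. The dynamics are

$$
dX=(AX+f)\,dt+B(u\,dt+\sqrt\epsilon\,dW)+h\,d\Lambda. \tag{4}
$$

*Assumptions and Notations.* The coefficients are constant and $(A,B)$ is controllable. The first row of (4) is $dz=v\,dt$. The second row $b^\top$ of $B$ satisfies $\beta=|b|^2>0$. The first two entries of $h$ are $(0,1)$.

An impact occurs when $z(t)=0$ and $v(t-)<0$. It resets the velocity to $v(t)=-e\,v(t-)$, where $0<e<1$. We write $N_t$ for the number of impacts up to time $t$, and $\Lambda_t$ for the sum of their impulses $(1+e)|v(s-)|$.

Let $\alpha(x)$ be the second entry of $Ax+f$. The normal coordinates satisfy

$$
dz=v\,dt,\qquad dv=a\,dt+\sqrt\eta\,dw+d\Lambda, \tag{5}
$$

with $a=\alpha(X)+b^\top u$, $\eta=\epsilon\beta$ and $w=b^\top W/\sqrt\beta$. If $u^\perp$ is the component of $u$ orthogonal to $b$, then

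$$
|u|^2=|u^\perp|^2+(a-\alpha(X))^2/\beta . \tag{6}
$$

### 3.2 Covariance Steering with an Impact Budget

Fix means $m_0,m_T$ with positive gaps, and matrices $\Sigma_0,\Sigma_T\succ0$. To keep the initial state above the surface for small $\epsilon$, let $X_0$ have law $\mathcal N(m_0,\epsilon\Sigma_0)$ conditioned on $|X_0-m_0|\le\epsilon^{1/4}$.

A *controlled process* is a weak solution of (4) with this initial law and a progressively measurable control of finite expected energy. We require that $z$ almost surely has finitely many zeros in $[0,T]$, all of them impacts. The control may be nonlinear, history dependent or randomized.

**Problem 1.** Given a budget $K$, determine

$$
J_\epsilon(K)=\inf\Big\{\mathbb E\int_0^T|u|^2dt:\ \mathbb EX_T=m_T,\ \operatorname{Cov}X_T=\epsilon\Sigma_T,\ \mathbb EN_T\le K\Big\}.
$$

### 3.3 Deterministic Motions

A *contact motion* is a solution $x$ of (4) with $\epsilon=0$, $x(0)=m_0$, $x(T)=m_T$ and $u\in L^2$, under the following weaker rules. The gap is nonnegative. The function $\Lambda$ is nondecreasing and right-continuous, and $d\Lambda$ is carried by $\{z=0\}$. Finally, $v(t)=-e\,v(t-)$ whenever $z(t)=0$. We assume that a contact motion exists.

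A motion is *regular* if $z$ has finitely many zeros, each with $v(t-)<0$. Define

$$
\mathcal J_{\rm con}=\inf_{\text{contact motions}}\int_0^T|u|^2dt,\qquad
\mathcal J_{\rm fin}=\inf_{\text{regular motions}}\int_0^T|u|^2dt .
$$

Regular motions are the nominal trajectories of (4) to which the saltation construction of [3] applies. With our scaling, the linearized covariance cost around a fixed nominal is proportional to $\epsilon$. Thus $\mathcal J_{\rm fin}$ is the best leading-order cost available to that method.

For a contact motion, let $Z=\{t:z(t)=0,\ v(t-)=0\}$. Since $e>0$, this set is closed. The zeros of $z$ outside $Z$ are isolated. The velocity has bounded variation and vanishes on $Z$, so $\dot v=0$ almost everywhere on $Z$. The sustained contact force $\lambda=d\Lambda/dt$ therefore satisfies

$$
\lambda=-a\,\mathbf 1_Z\quad\text{almost everywhere}. \tag{7}
$$

We define the charged energy

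$$
\mathcal I(x,u)=\int_0^T\Big(|u|^2+\frac\theta\beta\,\lambda^2\Big)dt .
$$

It equals the energy on regular motions. We will use two elementary properties of (5).

**Lemma 1.** *Consider a path of (5) with finitely many impacts, or a contact motion. For $s\le r\le t$, put $\hat v_r=v_r-(\Lambda_r-\Lambda_s)$. Then*

$$
\Lambda_t-\Lambda_s\le2\sup_{[s,t]}|\hat v|,\qquad \sup_{[s,t]}|v|\le3\sup_{[s,t]}|\hat v| .
$$

**Lemma 2.** *For $\eta=0$, any states $(z_0,v_0)$ and $(z_1,v_1)$ with positive gaps can be joined in any time $\delta>0$ by a regular solution of (5) with*

$$
\int a^2dt\le C(e)\Big(\frac{v_0^2+v_1^2}{\delta}+\frac{z_0^2+z_1^2}{\delta^3}\Big).
$$

**Proof:** See Appendix A for both lemmas. $\square$

Lemma 1 and Gronwall's inequality give the pathwise bound

$$
\sup_{[0,T]}|X|+\Lambda_T\le C\big(1+\|u\|_{L^2}+\sqrt\epsilon\sup|W|\big). \tag{8}
$$

## 4 Results for Arbitrary Noise Levels

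This section bounds the energy needed to collect a given impulse from the surface with a given number of impacts. It uses only (5), so the acceleration $a$ may come from any flow.

Fix $\gamma>0$, and put $\omega=\gamma/D$ and $k=-(2-e)\omega$. Define

$$
\begin{aligned}
\Phi(t,z,v)&=\frac{3(z+vt+kt^2/2)^2}{2t^3}-kv+\frac{(\gamma^2-k^2)t}{2}\\
&=\frac{3(z+vt)^2}{2t^3}+\frac{3kz}{2t}+\frac{kv}2+\frac{3e^2\omega^2t}{8}.
\end{aligned}\tag{9}
$$

On $\{z>0\}\cup\{z=0,v>0\}$, set

$$
\psi(z,v)=\int_0^\infty\sqrt{\frac{3}{2\pi\eta t^3}}\,\exp\big(-\Phi(t,z,v)/\eta\big)\,dt,\qquad \rho=|v|+\sqrt z .
$$

**Lemma 3.** *The function $\psi$ has the following properties.*

*(a) On $\{z>0\}$ it is smooth, and $v\psi_z+\frac\eta2\psi_{vv}=\frac{\gamma^2}{2\eta}\psi$.*

*(b) For $v>0$ it is continuous at $(0,v)$, with $\psi(0,v)=v^{-1}\exp((1-2e)\omega v/\eta)$.*

*(c) For $V>0$, its lower limit as $(z,v)\to(0+,-V)$ is at least $V^{-1}\exp((2-e)\omega V/\eta)$.*

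*(d) With $C=C(\gamma,e)$,*

$$
(C\eta)^{-1}\exp(-C\rho/\eta)\le\psi\le C|v|^{-1}\exp(C\rho/\eta).
$$

**Proof:** See Appendix B. $\square$

**Theorem 1 (Main result for arbitrary noise levels).** *Let $\eta>0$. Let $(z,v)$ solve (5) with finitely many impacts and a progressively measurable, almost surely square-integrable $a$. For every $\gamma>0$ there is $C=C(\gamma,e)$ such that, for all $s<t$, the quantity*

$$
\begin{aligned}
R_{s,t}={}&\int_s^ta^2dr+2\eta\ell\,(N_t-N_s)+\gamma^2(t-s)-2\gamma\sqrt\kappa\,(\Lambda_t-\Lambda_s)\\
&+2\sqrt\eta\int_s^ta\,dw+C(\rho_s+\rho_t+\eta)
\end{aligned}
$$

*satisfies*

$$
\mathbb E\Big[\min\{1,|v_s|/\eta\}\,\exp\big(-R_{s,t}/(2\eta)\big)\Big]\le1. \tag{10}
$$

**Proof:** Consider the positive process

$$
M_t=\psi(z_t,v_t)\exp\Big(\frac{2\gamma\sqrt\kappa\,\Lambda_t-\gamma^2t-\int_0^ta^2dr}{2\eta}-\ell N_t-\frac1{\sqrt\eta}\int_0^ta\,dw\Big).
$$

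By Itô's formula and Lemma 3(a), $M$ is a local martingale during each flight. By Lemma 3(b) it is continuous at take-off, so localization and bounded convergence extend this property to the take-off time.

Consider an impact with incoming speed $V$. By Lemma 3(b) and (c), the ratio of $\psi$ after the impact to its lower limit before the impact is at most

$$
\frac1e\exp\Big(\frac{[e(1-2e)-(2-e)]\,\omega V}{\eta}\Big)=\frac1e\exp\Big(-\frac{2D^2\omega V}{\eta}\Big).
$$

Since $\gamma\sqrt\kappa(1+e)=2D^2\omega$, the other factor of $M$ is multiplied by the reciprocal of this number. Hence $M$ does not jump upward.

Fatou's lemma, applied at the end of each flight and then to the number of flights, shows that $M$ is a supermartingale. Thus $\mathbb E[M_t/M_s]\le1$. Inserting Lemma 3(d) gives (10). $\square$

## 5 Results for Small Noise

### 5.1 The Lower Bound

We apply Theorem 1 on short intervals inside a contact phase. The boundary terms are negligible there, and optimizing $\gamma$ produces the contact charge.

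**Lemma 4.** *Take controlled processes with $\epsilon_j\to0$, bounded expected energy, and $X_T^j\to m_T$ in probability. Along a subsequence, realized on one probability space, the following holds almost surely. If*

$$
L=\liminf_j\Big(\int_0^T|u_j|^2dt+2\epsilon_j\ell N^j_T\Big)
$$

*is finite, some contact motion has $\mathcal I(x,u)\le L$. Moreover, $\liminf_j\int_0^T|u_j|^2dt\ge\mathcal J_{\rm con}$.*

**Proof:** See Appendix C. $\square$

### 5.2 Matching Controllers

For $T_1<T$, let $G(\xi)$ be the least energy that takes the linear flow, without impacts, from $\xi$ at time $T_1$ to $m_T$ at time $T$. Call $\xi$ *clear* if the minimizing path has positive gap throughout. By controllability, $G$ is continuous and the clear states form an open set.

For any contact motion and $T_1$ close to $T$, we have $G(x(T_1))\le\int_{T_1}^T|u|^2dt$. The minimizing path then stays within $O(\sqrt{T-T_1})$ of $m_T$, so $x(T_1)$ is clear.

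**Lemma 5.** *Let $\mathcal K$ be a compact set of clear states. Suppose that input laws $\mathbb P_{x_0}$ on $[0,T_1]$, measurable in the initial state, satisfy*

$$
2\epsilon\,{\rm KL}(\mathbb P_{x_0}\|\mathbb Q)\le c+o(1),\qquad
\mathbb P_{x_0}(N_{T_1}\le K_\epsilon,\ X_{T_1}\in\mathcal K)\to1,
$$

*uniformly for $|x_0-m_0|\le\epsilon^{1/4}$. Then $\limsup J_\epsilon(K_\epsilon)\le c+\max_{\mathcal K}G$.*

**Proof:** See Appendix D. $\square$

The next two lemmas realize sustained contact in two ways: by driven bounces, and by bounces that the noise maintains.

**Lemma 6.** *Every contact motion satisfies $\mathcal J_{\rm fin}\le\mathcal I(x,u)$.*

**Proof:** See Appendix E. $\square$

**Lemma 7.** *If $e>\exp(-\pi/\sqrt3)$, there is $\nu_0<\infty$ such that $\limsup J_\epsilon(\nu_0/\epsilon)\le\mathcal J_{\rm con}$.*

**Proof:** See Appendix F. $\square$

**Theorem 2 (Main results for small noise).** *Under the assumptions of Section 3, the following hold, with all limits taken as $\epsilon\to0$.*

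*(i) $\mathcal J_{\rm fin}$ is the minimum of $\mathcal I$ over contact motions.*

*(ii) Every family of controlled processes with $X_T\to m_T$ in probability satisfies*

$$
\liminf\mathbb E\Big[\int_0^T|u|^2dt+2\epsilon\ell N_T\Big]\ge\mathcal J_{\rm fin},\qquad
\liminf\mathbb E\int_0^T|u|^2dt\ge\mathcal J_{\rm con}.
$$

*(iii) If $K_\epsilon\to\infty$ and $\epsilon K_\epsilon\to0$, then $J_\epsilon(K_\epsilon)\to\mathcal J_{\rm fin}$.*

*(iv) If $e>\exp(-\pi/\sqrt3)$ and $K_\epsilon\ge\nu_0/\epsilon$, with $\nu_0$ from Lemma 7, then $J_\epsilon(K_\epsilon)\to\mathcal J_{\rm con}$.*

**Proof:** Lemma 6 gives $\mathcal J_{\rm fin}\le\inf\mathcal I$. The reverse inequality holds because $\lambda=0$ on regular motions. Part (ii) now follows from Lemma 4 and Fatou's lemma, applied along a sequence realizing the lower limit in question. The moment constraints imply $X_T\to m_T$ in probability, so (ii) gives the lower bounds in (iii) and (iv).

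For the upper bound in (iii), apply the control of a regular motion in open loop on $[0,T_1]$. Its impacts are transversal. With probability tending to one, uniformly in $x_0$, the noisy path therefore has the same number of impacts and ends near $x(T_1)$. Apply Lemma 5 with small balls about $x(T_1)$, and take the infimum over regular motions. Lemma 7 completes (iv).

Finally, (iii) supplies a sequence for which $\mathbb E[\int|u|^2dt+2\epsilon\ell N_T]\to\inf\mathcal I$. In Lemma 4 we then have $\mathbb EL\le\inf\mathcal I\le L$ almost surely. Hence $L=\inf\mathcal I$, and the motion given by that lemma is a minimizer. $\square$

**Remark 1.** By (i), $\mathcal J_{\rm fin}=\mathcal J_{\rm con}$ exactly when some energy-optimal contact motion has $\lambda=0$ almost everywhere. Otherwise, every family that meets the moment constraints with energy tending to $\mathcal J_{\rm con}$ has

$$
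\liminf\ \epsilon\,\mathbb EN_T\ge\frac{\mathcal J_{\rm fin}-\mathcal J_{\rm con}}{2\log(1/e)}>0 .
$$

## 6 Example: The Bouncing Ball

Take $X=(z,v)$ and $dv=(u-g)dt+\sqrt\epsilon\,dW$ between impacts, with $g>0$. This is the first example of [3], with unit mass. We do not count its second guard, at the apex, whose reset is the identity. Put

$$
p=\frac\theta\kappa=\frac{3(1-e)^2}{4(1-e+e^2)} .
$$

**Theorem 3 (Unbounded gap and sharpness).** *Fix $e\in(0,1)$, $g>0$ and boundary data as in Section 3.2. There is $C$, independent of $T$, $K$ and $\epsilon$, for which the following hold.*

*(i) For all $T$, $K$ and all small $\epsilon$, $\;J_\epsilon(K)\ge pg^2T-2\epsilon\ell K-C$.*

*(ii) For all large $T$, $\;|\mathcal J_{\rm fin}-pg^2T|\le C$ and $\mathcal J_{\rm con}\le C$.*

*(iii) For every $c<2\ell$ and all sufficiently large $T$, there is $\nu>0$ with*

$$
\limsup_{\epsilon\to0}J_\epsilon(\nu/\epsilon)<\mathcal J_{\rm fin}-c\,\nu .
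$$

*In particular, the coefficient $2\ell$ in Theorem 2(ii) cannot be decreased.*

**Proof:** (i) Apply Jensen's inequality to (10) on $[0,T]$, with $\gamma=g/\sqrt\kappa$. The boundary conditions bound $\mathbb E\rho_0$ and $\mathbb E\rho_T$. The density of $v_0$ is $O(\epsilon^{-1/2})$, so $\mathbb E\log^+(\epsilon/|v_0|)$ is also bounded. Hence

$$
\mathbb E\int_0^Ta^2dt+2\epsilon\ell K\ge2g\,\mathbb E\Lambda_T-g^2T/\kappa-C .
$$

Now use $u=a+g$, the identity $\mathbb E\int a\,dt=\mathbb E(v_T-v_0-\Lambda_T)$, and $1-1/\kappa=p$.

(ii) The lower bound on $\mathcal J_{\rm fin}$ follows from (i) and Theorem 2(iii). For the upper bounds, let the ball bounce with $u=0$ until it rests, which takes finite time. Keep it at rest until time $T-2$ with $u=g-\lambda$. Then lift it with $a=1$ for unit time and reach $m_T$ by Lemma 2.

The choice $\lambda=g$ gives $\mathcal J_{\rm con}\le C$. The choice $\lambda=g/\kappa$ gives $u^2+\theta\lambda^2=pg^2$, so $\mathcal J_{\rm fin}\le pg^2T+C$.

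(iii) We prescribe the conditional law of the duration and landing speed of each flight, and leave the law of the path given these data unchanged. By the strong Markov property, the relative entropy is the sum of the expected log-ratios of the prescribed densities to (2).

Put $\chi=g(1+e)/(4D^2)$ and $c_1=4\chi(2-e)-2g$. Expanding $q$ gives

$$
S=pg^2\tau+c_1(V_+-V)+\frac4\tau\,q\big(e(V-\chi\tau),\,V_+-\chi\tau\big). \tag{11}
$$

Let $(\zeta_j,\vartheta_j)$ be independent pairs with density $Z_r^{-1}\exp(-2q(e\zeta,\vartheta))$ on the centered disc of radius $r$. They have mean zero and variances bounded uniformly in $r$. Also $Z_r\to\pi/(\sqrt3\,e)$ as $r\to\infty$. Let $\xi_0$ be independent of them and uniform on $[-1,1]$. For $0<\delta<1$ and large $m$, define

$$
\begin{aligned}
\xi_{j+1}&=(1-\delta)\xi_j+\vartheta_j-\zeta_j,\\
V_j&=\epsilon(\chi m+\sqrt m\,\xi_j),\\
\tau_j&=\epsilon\big(m+\sqrt m\,(\xi_j-\zeta_j)/\chi\big).
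\end{aligned}
$$

Then $\mathbb E\xi_j=0$, $\mathbb E\xi_j^2\le C/\delta$ and $|\xi_j|\le1+2r/\delta$. Moreover,

$$
V_j-\chi\tau_j=\epsilon\sqrt m\,\zeta_j,\qquad V_{j+1}-\chi\tau_j=\epsilon\sqrt m\,(\vartheta_j-\delta\xi_j).
$$

Given the past, the density of $(\tau_j,V_{j+1})$ is $\chi/(\epsilon^2m)$ times that of $(\zeta_j,\vartheta_j)$. The factor before the exponential in (2) is $(1+o(1))\sqrt3\chi/(\pi\epsilon^2m)$ as $m\to\infty$. By (11), the log-ratio of the two densities is

$$
\log\frac{\pi}{\sqrt3Z_r}+2q(e\zeta_j,\vartheta_j-\delta\xi_j)-2q(e\zeta_j,\vartheta_j)
+\frac{pg^2\tau_j+c_1(V_{j+1}-V_j)}{2\epsilon}+o(1),
$$

uniformly in $j$ and $\epsilon$. The first term tends to $-\ell$ as $r\to\infty$. The difference of the two $q$ terms has mean $2\delta^2\mathbb E\xi_j^2=O(\delta)$.

Fix $c'\in(c,2\ell)$, and choose $r$, then $\delta$, then $m$. Each flight now contributes at most $\epsilon(pg^2m-c')$ to $2\epsilon\,{\rm KL}$. Use $\lfloor L/(\epsilon m)\rfloor$ flights, where $L>0$ is fixed. Their total duration tends to $L$ in probability, since its variance is $O(\epsilon)$.

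It remains to enter and leave this chain. Use $u=0$ until the first impact, whose time and speed converge to positive constants $\bar t$ and $\bar V$. If the speed is outside $[\bar V/2,2\bar V]$, keep $u=0$ throughout. Otherwise prescribe one flight with duration uniform on $[1,1+\epsilon]$ and independent landing speed $V_0$, and then run the chain. Finish with one flight whose duration and landing speed are independent and uniform on $[1,1+\epsilon]$. By (2), these two extra flights have bounded cost.

Choose $L=T-\bar t-4$. After the last flight, apply $u=g$ until time $T-1$, when the state is close to $(e,e)$. Then use the control of Lemma 2 toward $m_T$. All these convergences are uniform in $x_0$. With $\nu=(L+1)/m$, Lemma 5 gives

$$
\limsup J_\epsilon(\nu/\epsilon)\le pg^2L-c'L/m+C',
$$

where $C'$ does not depend on $L$. By (ii), this is less than $\mathcal J_{\rm fin}-c\nu$ for large $L$. $\square$

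The experiment in [3] uses $e=0.6$, above the threshold $\exp(-\pi/\sqrt3)\approx0.163$. There $p=3/19$. Over long horizons, every regular nominal spends at least $3/19$ of the energy needed to hover, up to an additive constant, while the limiting optimal energy stays bounded. The sharp saving per impact is $2\epsilon\log(5/3)\approx1.02\,\epsilon$. For general $e$ it equals $\epsilon\log(1/\det\Xi)$, since the saltation matrix $\Xi$ of the ball has determinant $e^2$.

## 7 Conclusion

For linear systems with matched noise and one directly actuated impact surface, steering around finite-impact nominals is optimal to leading order among controllers with $o(1/\epsilon)$ expected impacts. Compared with all controllers, it can lose an unbounded factor. Above the collapse threshold, a model with sustained contact gives the correct limiting energy. Whenever the two values differ, the noisy system needs order $1/\epsilon$ impacts to attain the lower one.

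We have not determined the exact cost for budgets $\nu/\epsilon$ with $0<\nu<\nu_0$, or the unrestricted optimum for $e\le\exp(-\pi/\sqrt3)$.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** Suppose $\Lambda_t>\Lambda_s$. Let $r$ be the last zero of $z$ in $(s,t]$, and put $V=-v(r-)\ge0$. Then $0\le\Lambda_{r-}-\Lambda_s=-V-\hat v_r$, so $V\le|\hat v_r|$. Adding the impulse at $r$ gives $\Lambda_t-\Lambda_s=eV-\hat v_r\le2|\hat v_r|$. The bound on $v$ follows. $\square$

**Proof of Lemma 2:** By scaling, take $\delta=1$. On $[0,1/3]$, use $a=0$ if $v_0\ge0$ or $z_0\le|v_0|/4$. Otherwise use $a=3|v_0|$, which stops the particle after a descent of $|v_0|/6<z_0$. In every case the state $(z_a,v_a)$ at time $1/3$ has $z_a>0$ and $v_a\ge0$, after at most one impact.

The same construction backward from time $1$, with restitution $1/e$, gives a state at time $2/3$ with $z_b>0$ and $v_b\le0$. The cubic joining these two states has Bernstein coefficients $z_a$, $z_a+v_a/9$, $z_b-v_b/9$, $z_b$, so it is positive. All accelerations are at most $C(e)(z_0+z_1+|v_0|+|v_1|)$ in absolute value. $\square$

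## Appendix B. Proof of Lemma 3

**Proof:** (a) By the first line of (9), the integrand $\phi$ is the product of two factors. One is $\exp(kv/\eta+(k^2-\gamma^2)t/(2\eta))$. The other is the centered Gaussian density of variance $\eta t^3/3$, evaluated at $z+vt+kt^2/2$. Differentiation gives

$$
\phi_t=v\phi_z+\tfrac\eta2\phi_{vv}-\tfrac{\gamma^2}{2\eta}\phi .
$$

Locally uniformly in $z>0$, $\phi$ and its derivatives decay exponentially at $t=0$ and at $t=\infty$. Integrate in $t$.

(b) Near a point $(0,v)$ with $v>0$, (9) gives $\Phi\ge3v^2/(8t)-C$ for $t\le v/|k|$, and $\Phi\ge3e^2\omega^2t/8-C$ for larger $t$. Dominated convergence gives continuity. The identity

$$
\int_0^\infty t^{-3/2}\exp(-c_1/t-c_2t)\,dt=\sqrt{\pi/c_1}\,\exp(-2\sqrt{c_1c_2})
$$

gives $\psi(0,v)=v^{-1}\exp(-(k+3e\omega)v/(2\eta))$, which is the stated value.

(c) Substitute $t=z/|v|+sz^{3/2}$. For each fixed $s\in\mathbb R$, we have $\Phi\to3V^5s^2/2+kV$ and $t^{-3/2}dt/ds\to V^{3/2}$. Fatou's lemma and a Gaussian integral give the lower limit $V^{-1}\exp(-kV/\eta)$.

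(d) For the lower bound, integrate over $t\in[\rho+\eta,2(\rho+\eta)]$, where $\Phi\le C(\rho+\eta)$.

For the upper bound, put $\zeta=(z+vt)t^{-3/2}$. We claim that $\Phi\ge3\zeta^2/4-C\rho$. If $z\le2|v|t$, this follows from $z/t\le2|v|$. Otherwise $z+vt\ge z/2$, and scaling $t$ by $\sqrt z$ gives

$$
\frac{3z^2}{16t^3}-\frac{3|k|z}{2t}\ge-C\sqrt z .
$$

It remains to show that $\int_0^\infty(\eta t^3)^{-1/2}\exp(-3\zeta^2/(4\eta))\,dt\le C/|v|$. If $v>0$, or if $t\le2z/|v|$, then

$$
-\frac{d\zeta}{dt}=\frac{3z+vt}{2t^{5/2}}\ge\frac{|v|}{4t^{3/2}},
$$

and we integrate in $\zeta$. On the remaining range $\zeta^2\ge v^2/(4t)$, and we integrate directly. $\square$

## Appendix C. Proof of Lemma 4

**Proof:** *Step 1: almost sure estimates.* Pass to a subsequence with $\sum\epsilon_j<\infty$ and $\sum\mathbb P(|X_T^j-m_T|>1/j)<\infty$, and work on the product space. By (8), $\mathbb E\int a_j^2dt$ and $\mathbb E\Lambda_T^j$ are bounded. Doob's inequality and the Borel–Cantelli lemma give, almost surely,

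$$
X_T^j\to m_T,\qquad \sqrt{\epsilon_j}\sup|W^j|\to0,\qquad \sqrt{\eta_j}\sup_t\Big|\int_0^ta_j\,dw^j\Big|\to0 .
$$

Choose a convex $C^2$ function $\varphi$ with $\varphi''=1$ on $[-\eta^2,\eta^2]$ and $|\varphi'|\le2\eta^2$. Itô's formula for $\varphi(v)$ gives

$$
\frac\eta2\int_0^T\mathbb P(|v_s|\le\eta^2)\,ds\le2\eta^2\,\mathbb E\Big[|v_T-v_0|+\int_0^T|a|\,dt+\Lambda_T\Big]\le C\eta^2 .
$$

So $\sum_j\mathbb P(|v^j_s|\le\eta_j^2)<\infty$ for almost every $s$. Let $\mathcal T$ be a countable dense set of such times. By (10),

$$
\mathbb P\big(R_{s,t}<-\sqrt\eta,\ |v_s|>\eta^2\big)\le\eta^{-1}\exp\big(-1/(2\sqrt\eta)\big),
$$

which is summable along the sequence. Almost surely, therefore,

$$
\liminf_jR^j_{s,t}\ge0\quad\text{for all }s<t\text{ in }\mathcal T\text{ and all rational }\gamma>0. \tag{12}
$$

*Step 2: a limiting motion.* Fix an outcome with these properties and $L<\infty$, and take a subsequence realizing $L$. By (8), weak compactness and Helly's theorem, we may assume that $u_j\rightharpoonup u$ in $L^2$, that $\Lambda^j$ converges pointwise, and that the measures

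$$
\mu_j=a_j^2\,dt+2\eta_j\ell\,dN^j
$$

converge weakly to a measure $\mu$. Then $X^j$ converges boundedly and pointwise. Both $z_j$ and $v_j-\Lambda^j$ converge uniformly, and $a_j\rightharpoonup a$ in $L^2$.

Take right-continuous versions $x,\Lambda$ of the limits. They solve (4) with $\epsilon=0$, with $z\ge0$ and $d\Lambda$ carried by $\{z=0\}$. There are no impacts near $0$ or $T$, so the endpoints are $m_0$ and $m_T$.

We check the impact law at a zero $t_0$ of $z$. Put $V=-v(t_0-)\ge0$, and take continuity points $s<t_0<t$ close to $t_0$.

If $V=0$, Lemma 1 for the approximating paths gives $|v(t)|\le3(|v(s)|+\int_s^t|a|\,dr)$. Letting $s,t\to t_0$ gives $v(t_0)=0$.

If $V>0$, then for large $j$ the velocity $v_j$ stays near $-V$ until its first impact in $(s,t]$, and near $eV$ afterward. That impact must occur, since otherwise $z(t)<0$. Hence $v(t_0)=eV$. Thus $x$ is a contact motion.

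The same argument, without $\mu_j$, applies to a subsequence realizing $\liminf\int|u_j|^2dt$. Weak lower semicontinuity of the norm then proves the last assertion of the lemma.

*Step 3: the contact charge.* At almost every $t_0\in Z$ we have $v(t_0)=\dot v(t_0)=0$. Therefore $\rho=o(r)$ uniformly on $[t_0-r,t_0+r]$. Apply (12) with $s,t$ approaching the ends of this interval from inside. This gives

$$
\mu([t_0-r,t_0+r])\ge2\gamma\sqrt\kappa\;d\Lambda\big((t_0-r,t_0+r)\big)-2\gamma^2r-o(r).
$$

By differentiation of measures, $d\mu/dt\ge2\gamma\sqrt\kappa\lambda-\gamma^2$ almost everywhere on $Z$. Taking the supremum over rational $\gamma$ and using (7), we get $d\mu/dt\ge\kappa\lambda^2=a^2+\theta\lambda^2$ there. Off $Z$, weak lower semicontinuity gives $d\mu/dt\ge a^2$.

Since $\alpha(X^j)\to\alpha(x)$ in $L^2$, (6) yields

$$
L\ge\int_0^T|u|^2dt+\frac1\beta\Big(\mu([0,T])-\int_0^Ta^2dt\Big)\ge\mathcal I(x,u).\qquad\square
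$$

## Appendix D. Proof of Lemma 5

**Proof:** The state is a causal function of $x_0$ and the input path until impacts accumulate or $(z,v)$ reaches $(0,0)$. Let $\Gamma$ be the event in the statement, which is understood to exclude both. Conditioning on $\Gamma$ separately for each $x_0$ preserves the initial law, and

$$
{\rm KL}\big(\mathbb P_{x_0}(\cdot\mid\Gamma)\,\|\,\mathbb Q\big)\le\frac{{\rm KL}(\mathbb P_{x_0}\|\mathbb Q)+\log2}{\mathbb P_{x_0}(\Gamma)} .
$$

Continue from $X_{T_1}=\xi\in\mathcal K$ as follows. Draw $Y$ uniformly from the ellipsoid for which $\mathbb EY=m_T$ and $\operatorname{Cov}Y=\epsilon\Sigma_T$. Condition the uncontrolled linear flow to end at $Y$, and then condition it to keep a positive gap.

The Gaussian bridge from $\xi$ to $Y$ is the minimum-energy path plus $\sqrt\epsilon$ times a fixed centered Gaussian process. The last conditioning therefore has probability tending to one, uniformly in $\xi$ and $Y$. The density of $Y$ and the Gaussian transition density both have prefactors of order $\epsilon^{-n/2}$. Hence this continuation adds $G(\xi)+o(1)$ to $2\epsilon\,{\rm KL}$.

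By Section 2.1, the resulting law comes from a controlled process with energy at most $c+\max_{\mathcal K}G+o(1)$. It has the exact terminal moments, and $N_T\le K_\epsilon$ almost surely. $\square$

## Appendix E. Proof of Lemma 6

**Proof:** If $Z$ is empty, the motion is regular and there is nothing to prove. Otherwise choose $T_1$ after the last zero of $z$, with $x(T_1)$ clear.

*Step 1: reduction to the normal coordinates.* Given $\tilde a\in L^2(0,T_1)$, the feedback

$$
\tilde u=u^\perp+b\,(\tilde a-\alpha(X))/\beta \tag{13}
$$

makes the normal coordinates $(\tilde z,\tilde v)$ of $X$ obey (5) with acceleration $\tilde a$. Eliminate $\Lambda$ from (4) using (5). Gronwall's inequality gives

$$
|X_t-x_t|\le C\Big(|\tilde v_t-v_t|+\|\tilde v-v\|_{L^1}+\sup_s\Big|\int_0^s(\tilde a-a)\,dr\Big|+|X_0-m_0|+\sqrt\epsilon\sup|W|\Big). \tag{14}
$$

Suppose that $\tilde a\rightharpoonup a$ in $L^2$, that $\tilde v\to v$ in $L^2$ and at $T_1$, and that the last two terms vanish. Then $X\to x$ in $L^2$ and at $T_1$. By (6),

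$$
\int_0^{T_1}|\tilde u|^2dt=\int_0^{T_1}|u|^2dt+\frac1\beta\int_0^{T_1}(\tilde a^2-a^2)\,dt+o(1). \tag{15}
$$

*Step 2: finitely many phases.* Call the components of $[0,T]\setminus Z$ *excursions*. Keep finitely many, including the first and the last, and set $z=v=a=0$ on the others. The complement of the kept excursions is a finite union of closed intervals. On it, $z=v=0$ and $a=-\lambda$ almost everywhere. Replace $\lambda$ there by a strictly positive step function.

These operations change $a$, $v$ and $\lambda$ arbitrarily little in $L^2$. We retain the same letters for the result. Call the endpoints of the steps and kept excursions, other than $0$ and $T$, *junctions*.

On an excursion, within distance $O(\delta)$ of a junction $t_0$,

$$
|v|=o(\delta^{1/2}),\qquad z=o(\delta^{3/2}). \tag{16}
$$

After $t_0$, this follows from Lemma 1 and $a\in L^2$. For $s<t_0$, put $I_s=\int_s^{t_0}|a|\,dr$. Since $\Lambda$ is nondecreasing and $v(t_0)=0$, we have $v\le I_s$ on $[s,t_0]$. If $v(s)<-I_s$, the next rebound has speed at least $e(|v(s)|-I_s)$. Hence $|v(s)|\le(1+1/e)I_s$, which proves (16).

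*Step 3: driven bounces.* Divide each step into $\lceil1/\delta\rceil$ intervals of equal length $\tau$. On each, use the flight

$$
\tilde z(r\tau)=\tau V\,r(1-r)\big(e(1-r)+r\big),\qquad 0\le r\le1,\qquad V=\frac{\lambda\tau}{1+e}.
$$

It takes off with speed $eV$ and lands with speed $V$, so consecutive flights obey the impact law. Its acceleration is bounded and has mean $-\lambda$. Its energy is $\int\tilde a^2dt=4D^2V^2/\tau=\kappa\lambda^2\tau$. These flights also satisfy (16).

On both sides of each junction, choose a time with positive gap at distance between $\delta$ and $2\delta$. Replace the path between these two times by the one in Lemma 2. By (16), the inserted piece has $\int\tilde a^2dt=o(1)$. By Lemma 1, its velocity is $o(1)$.

The resulting path is regular. As $\delta\to0$, we have $\tilde a\rightharpoonup a$, $\tilde v\to v$ in $L^2$, and $\int\tilde a^2dt\to\int(a^2+\theta\lambda^2)\,dt$. The normal coordinates are unchanged near $T_1$. Take a diagonal sequence with Step 2, apply (15), and append the minimum-energy path from $X_{T_1}$ to $m_T$. The upper limit of the energies is at most $\mathcal I(x,u)$. $\square$

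## Appendix F. Proof of Lemma 7

**Proof:** *Step 1: counting impacts.* Let $a\in L^2$ be deterministic, let $\eta\le1$, and start (5) in a fixed compact subset of $\{z>0\}$. We show that there are $C$ and $\varrho<1$ such that

$$
\mathbb P(N_T>j)\le\exp\Big(\frac{C+\|a\|_{L^2}^2}{2\eta}\Big)\,\varrho^{\,j/2},\qquad j\ge1. \tag{17}
$$

First take $a=0$. The logarithmic derivative of (3) at $s=0$ is $\ell-\pi/\sqrt3<0$. Fix $s\in(0,1)$ at which (3) has a value $\varrho<1$.

Let $V_j$ be the incoming speed at impact $j$, and let $\tau_j$ be the duration of the following flight. By (2), $\eta\tau_j/V_j^2$ has all negative moments. The event $N_T>j$ implies $N_T\ge1$ and $\tau_j\le T$. Markov's inequality for $\tau_j^{-s/2}$ and the strong Markov property give

$$
\mathbb P(N_T>j)\le C\varrho^{\,j-1}\,\mathbb E[V_1^{-s};\,N_T\ge1].
$$

Stop the process $M$ of Theorem 1, with $\gamma=1$, just before the first impact. Lemma 3(c) and Fatou's lemma give

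$$
\mathbb E[V_1^{-1};\,N_T\ge1]\le\exp\big(T/(2\eta)\big)\,\psi(z_0,v_0)\le\exp(C/\eta).
$$

The last inequality holds because $\Phi\ge1/t-C$ on the compact set of initial states. Since $V^{-s}\le1+V^{-1}$, we obtain $\mathbb P(N_T>j)\le\exp(C/\eta)\varrho^j$ for $a=0$.

The Girsanov density for a general deterministic $a$ has second moment $\exp(\|a\|_{L^2}^2/\eta)$. The Cauchy–Schwarz inequality now gives (17). In particular, the impacts almost surely do not accumulate.

*Step 2: following a contact motion.* Take a contact motion with energy at most $\mathcal J_{\rm con}+1$. Choose $T_1$ as in Appendix E and perform Step 2 there. At the start of each kept excursion other than the first, insert a lift-off with $a=1$ for a time $\delta$. Then rejoin the excursion by Lemma 2, in a time between $\delta$ and $2\delta$. By (16), this changes $a$ and $v$ arbitrarily little in $L^2$.

Apply the resulting acceleration $\tilde a$ to the noisy system through (13). We check, phase by phase, that the normal coordinates converge in probability to the planned ones.

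- On a step, $\tilde a=-\lambda<0$. The mechanical energy $H=v^2/2+\lambda z$ satisfies $dH=\frac\eta2dt+\sqrt\eta\,v\,dw$ between impacts and decreases at impacts. Thus $H_t+\eta(T-t)/2$ is a nonnegative supermartingale. If $H\to0$ in probability at the start of the step, the maximal inequality gives $\sup H\to0$ in probability on the step.

- During a lift-off from a state tending to $(0,0)$ at time $t_0$, monotonicity of $\Lambda$ gives $z_t\ge(t-t_0)^2/2-o(1)$. So there are no impacts after time $t_0+o(1)$. By Lemma 1, the earlier impacts have total impulse $o(1)$.

- On the rest of an excursion, every interval that stops short of the next junction contains finitely many transversal impacts. The path depends continuously on the input there, apart from small shifts of the impact times. Lemma 1 then shows that the state tends to $(0,0)$ at that junction.

These arguments apply along every sequence $x_0\to m_0$, so they are uniform in the initial state. The velocity is bounded in probability by Lemma 1. It therefore converges in probability in $L^2$ and at $T_1$.

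*Step 3: the cost.* Fix $\varsigma>0$ and take the approximation fine enough. By (14) and (15), with probability tending to one,

$$
\int_0^{T_1}|\tilde u|^2dt<\int_0^{T_1}|u|^2dt+\varsigma,\qquad |X_{T_1}-x(T_1)|\le\varsigma .
$$

Switch the control off if its energy reaches the first bound. By (1), the same number then bounds $2\epsilon\,{\rm KL}$.

By (8), $\|\tilde a\|_{L^2}$ is bounded independently of the chosen motion and of $\varsigma$. Hence (17) provides a single $\nu_0$ for which $\mathbb P(N_{T_1}>\nu_0/\epsilon)\to0$ in all these constructions. Apply Lemma 5, let $\varsigma\to0$, and take the infimum over contact motions. $\square$

## References

[1] Y. Chen, T. T. Georgiou and M. Pavon. Optimal steering of a linear stochastic system to a final probability distribution, Part I. *IEEE Trans. Automat. Control*, 61, 2016.

[2] N. J. Kong, J. J. Payne, J. Zhu and A. M. Johnson. Saltation matrices: the essential tool for linearizing hybrid dynamical systems. *Proc. IEEE*, 112, 2024.

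[3] H. Yu, D. Frias Franco, A. M. Johnson and Y. Chen. Optimal covariance steering of linear stochastic systems with hybrid transitions. arXiv:2410.13222, 2024.

[4] W. Clark and M. Oprea. Optimality of Zeno executions in hybrid systems. arXiv:2210.01056, 2022.

[5] M. Caponigro, R. Ghezzi, B. Piccoli and E. Trélat. Regularization of chattering phenomena via bounded variation controls. *IEEE Trans. Automat. Control*, 63, 2018.

[6] A. D. Ames, H. Zheng, R. D. Gregg and S. Sastry. Is there life after Zeno? Taking executions past the breaking (Zeno) point. *American Control Conference*, 2006.

[7] H. P. McKean. A winding problem for a resonator driven by a white noise. *J. Math. Kyoto Univ.*, 2, 1963.

[8] S. J. Cornell, M. R. Swift and A. J. Bray. Inelastic collapse of a randomly forced particle. *Phys. Rev. Lett.*, 81, 1998.

[9] E. Jacob. Langevin process reflected on a partially elastic boundary II. arXiv:1103.2845, 2011.

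[10] T. W. Burkhardt and S. N. Kotsev. Equilibrium statistics of an inelastically bouncing ball, subject to gravity and a random force. *Phys. Rev. E*, 73, 2006.

[11] H. Yu, D. Frias Franco, A. M. Johnson and Y. Chen. Path integral control for hybrid dynamical systems. arXiv:2411.00659, 2024.

[12] W. H. Fleming. Exit probabilities and optimal stochastic control. *Appl. Math. Optim.*, 4, 1978.

[13] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences 69, Springer, 1985.

[14] C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, Springer, 2012.
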